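\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dast}{\leq_{\textnormal{d-ast}}}

\begin{document}

\title[Conditions for departure-based asymptotic stochastic order]
{Necessary and sufficient conditions for stable departure-based asymptotic stochastic order}
\author{Claude}
\date{Autonomous unpublished manuscript}

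\begin{abstract}
Ghosh and Nanda gave sufficient conditions for departure-based asymptotic
stochastic order between two processes that are obtained by distorting two
baseline distributions. For an arbitrary family of distortion functions, and
crossing baselines with continuous quantile functions and finite moments of the
order used in the measure of departure, we give conditions that are necessary
and sufficient for the order to hold for every such pair with a given crossing
pattern. If they fail, arbitrarily small perturbations with the same pattern
violate the order. The proof uses a sharp inequality for the one-sided
transportation cost. As applications, we obtain explicit criteria and exact
exponential rates for mixtures of order statistics and for record values.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The usual stochastic order $X\leq_{\rm st}Y$ holds when the quantile function
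$F_X^{-1}$ nowhere exceeds $F_Y^{-1}$ (see Shaked and Shanthikumar \cite{SS}).
When the two functions cross, one can still measure how badly the order fails.
For $q\geq1$, put $\Delta=F_X^{-1}-F_Y^{-1}$ and
\begin{equation}\label{eq:measure}
\varepsilon_{\W_q}(F_X,F_Y)
=\frac{\int_0^1\Delta_+^q(u)\,du}{\int_0^1|\Delta(u)|^q\,du},
\end{equation}
where $x_\pm=\max\{\pm x,0\}$. The denominator is the $q$th power of the
Wasserstein distance $\W_q(F_X,F_Y)$. The ratio is read as $0$ if its numerator
vanishes, and as $1$ if its numerator is infinite. The case $q=1$ goes back to
Leshno and Levy \cite{LL}, and the case $q=2$ to del Barrio et al.\ \cite{dB}.
M\"uller and Wiesel \cite{MW} give a recent account of such measures, with
robustness results for the comparison of one fixed pair of distributions.

Ghosh and Nanda \cite{GN}, working with $q=2$, write $X_t\dast Y_t$ when the
departure from $X_t\leq_{\rm st}Y_t$ tends to $0$ as $t\to\infty$. Their
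companion paper \cite{GNa} treats unnormalized versions of this notion. The
main theorem of \cite{GN}, Theorem 4.2, concerns processes with cdfs
$\phi_t(F_X)$ and $\phi_t(F_Y)$, where the $\phi_t$ are distortion functions.
It asks that the $\phi_t$ be smooth, that their derivatives peak at finitely
many points and be convex away from them, and that the baselines be correctly
ordered on both sides of every peak. Apart from continuity, strict monotonicity
and finite moments, the baselines enter only through the sets
\[
A_0=\{u\in(0,1):\Delta(u)>0\},\qquad A_1=\{u\in(0,1):\Delta(u)<0\}.
\]
We call $(A_0,A_1)$ the \emph{crossing pattern}. It is natural to ask exactly
which distortion families and which crossing patterns force the order.

A simple case shows that the answer is not just correct ordering at the peaks.
The following statement is contained in Theorem \ref{thm:mixture}.

\begin{proposition}\label{prop:intro}
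Let $X_n$ and $Y_n$ be the equal-weight mixtures of the first and the
$\lceil n/2\rceil$th order statistics of samples of size $n$ from $F_X$ and
$F_Y$, respectively. Fix a crossing pattern with $A_0\neq\emptyset$ and
$1/2\in A_1$, where both sets are open. Then $X_n\dast Y_n$ for all baselines
with this pattern, continuous quantile functions and finite $q$th moments if
and only if
\[
\sup_{[a,b]\subseteq A_0}\frac{b-a}{b^2}<\infty.
\]
\end{proposition}

Thus the baselines may be wrongly ordered arbitrarily close to the peak at $0$,
provided each interval of wrong ordering is short.

Our main result, Theorem \ref{thm:main}, answers the question for an arbitrary
family of distortion functions and for baselines as in Proposition
\ref{prop:intro}. It gives two conditions that together are necessary and
sufficient. They involve no smoothness, convexity or finite set of peaks, they
do not depend on $q$, and they also decide whether the departure is $o(r_t)$
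for a prescribed rate $r_t\in(0,1]$. The same conditions characterize the
individual pairs of baselines for which the order survives small
pattern-preserving perturbations. Theorem 4.2 of \cite{GN}, as printed, needs
one more hypothesis at the end points of $[0,1]$ (Example \ref{ex:counter}).
With that hypothesis it is a special case of our result (Corollary
\ref{cor:GN}). When our conditions fail, the order may still hold for
particular pairs. We do not characterize those pairs in general, but we do so
for central order statistics under a doubling condition (Theorem
\ref{thm:crossing}).

The following conventions are used below. The exponent $q\geq1$ is fixed, the
index set $T\subseteq\mathbb R$ is unbounded above, and inverses of cdfs are
left continuous. A \emph{distortion function} is the cdf $\phi$ of a
probability measure $\mu$ on $(0,1)$; this is what makes $\phi(F)$ a cdf for
every cdf $F$. The measure belonging to $\phi_t$ is $\mu_t$. A \emph{segment}
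is an interval $[a,b]$ with $0<a<b<1$. A pair $(F_X,F_Y)$ is \emph{admissible}
if both distributions have finite $q$th absolute moments and continuous
quantile functions, and $A_0$ and $A_1$ are both nonempty. These two sets are
then open. (If one of them is empty, the baselines and all their distortions
are ordered in the usual sense.) The standard normal cdf is $\Phi$.

Section \ref{sec:measure} proves a sharp bound for the numerator of the measure
of departure. Section \ref{sec:os} deals with order statistics, for which we
find the exact exponential rate and treat a crossing at the limiting rank.
Section \ref{sec:general} contains the main theorem, and Section
\ref{sec:applications} applies it to mixtures of order statistics and to record
values. Two auxiliary lemmas are proved in the appendix.

\section{Measure of departure for distorted distributions}\label{sec:measure}

For a family $\{\phi_t:t\in T\}$ of distortion functions and a pair of
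baselines, write
\[
\varepsilon_t=\varepsilon_{\W_q}(\phi_t(F_X),\phi_t(F_Y)),\qquad
P_t=\int\Delta_+^q\,d\mu_t,\qquad N_t=\int\Delta_-^q\,d\mu_t .
\]
If $X_t$ and $Y_t$ have the cdfs $\phi_t(F_X)$ and $\phi_t(F_Y)$, then
$X_t\dast Y_t$ means that $\varepsilon_t\to0$. The quantile function of
$\phi_t(F)$ is $F^{-1}\circ\phi_t^{-1}$, and $\phi_t^{-1}$ carries Lebesgue
measure to $\mu_t$. Hence, with the conventions of \eqref{eq:measure},
\begin{equation}\label{eq:PN}
\varepsilon_t=\frac{P_t}{P_t+N_t}.
\end{equation}

\begin{definition}
For a distortion function $\phi$ with measure $\mu$, and a nonempty open set
$A\subseteq(0,1)$, let
\[
\kappa(\phi,A)=\sup\left\{\frac{\mu([a,b])}{b(1-a)}:
[a,b]\text{ is a segment in }A\right\}.
\]
\end{definition}

Since $b-a\leq b(1-a)\leq 1$, we have $\mu(I)\leq\kappa(\phi,A)$ for every
segment $I\subseteq A$, and $\kappa(\phi,A)\leq\sup_A\phi'$ if $\mu$ has the
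density $\phi'$. The definition is reminiscent of Muckenhoupt's criterion
\cite{Mu} for Hardy's inequality. The proof of the next result uses the
classical double integral representation of transportation costs on the line
(see Dall'Aglio \cite{DA} and Bobkov and Ledoux \cite{BL}), which we rederive.

\begin{theorem}\label{thm:ineq}
Let $A\subseteq(0,1)$ be nonempty and open. If $X$ and $Y$ are independent,
have finite $q$th absolute moments and satisfy $A_0\subseteq A$, then
\begin{equation}\label{eq:ineq}
\int\Delta_+^q\,d\mu\leq\kappa(\phi,A)\,E(X-Y)_+^q .
\end{equation}
No smaller constant is valid for all such $X$ and $Y$.
\end{theorem}

\begin{proof}
Define a measure $\lambda$ on $\{(x,y):y\leq x\}$ as follows. For $q>1$ it has
the density $q(q-1)(x-y)^{q-2}$, and for $q=1$ it is the image of Lebesgue
measure under $x\mapsto(x,x)$. In both cases
\[
\lambda\{(x,y):\beta\leq y\leq x<\alpha\}=(\alpha-\beta)_+^q .
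\]
Let $I(x,y)=\{u\in(0,1):F_X(x)<u\leq F_Y(y)\}$. Then $u\in I(x,y)$ if and only
if $F_Y^{-1}(u)\leq y$ and $x<F_X^{-1}(u)$. Tonelli's theorem gives
\begin{equation}\label{eq:double}
\int\Delta_+^q\,d\mu=\int\mu(I(x,y))\,d\lambda,\qquad
E(X-Y)_+^q=\int F_Y(y)\{1-F_X(x)\}\,d\lambda .
\end{equation}
For $y\leq x$, the interval $I(x,y)$ lies in $A_0$. If it is nonempty, it is an
increasing union of segments, and therefore
\begin{equation}\label{eq:dominate}
\mu(I(x,y))\leq\kappa(\phi,A)\,F_Y(y)\{1-F_X(x)\}.
\end{equation}
Integration yields \eqref{eq:ineq}.

Now let $[a,b]\subseteq A$ be a segment and take $a'<a$ with
$(a',b]\subseteq A$. Let $X$ and $Y$ be $\{0,1\}$-valued, with $P(X=0)=a'$ and
$P(Y=0)=b$. Then $\Delta=1_{(a',b]}$ and $E(X-Y)_+^q=b(1-a')$. Letting
$a'\uparrow a$ shows that any valid constant is at least
$\mu([a,b])/\{b(1-a)\}$.
\end{proof}

The same representation upgrades a bound to a limit.

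\begin{lemma}\label{lem:dct}
Let $(F_X,F_Y)$ be admissible and let $0<m_t<\infty$. If
$\kappa(\phi_t,A_0)=O(m_t)$, and $\mu_t(I)=o(m_t)$ for every segment
$I\subseteq A_0$, then $P_t=o(m_t)$.
\end{lemma}

\begin{proof}
Suppose that $\kappa(\phi_t,A_0)\leq Cm_t$ for large $t$. By \eqref{eq:double},
\eqref{eq:dominate} and dominated convergence, it is enough to prove that
$\mu_t(I(x,y))=o(m_t)$ for $\lambda$-almost every $(x,y)$. We discard the
countably many points $(y,y)$ for which $y$ is an atom of $Y$, and we may assume
that $a=F_X(x)<b=F_Y(y)$.

If $a>0$, continuity gives $F_Y^{-1}(a)\leq y\leq x\leq F_X^{-1}(a)$. Equality
throughout would force $x=y$ and $F_Y^{-1}=y$ on $[a,b)$, a case that we have
discarded. Hence $[a,b]\cap(0,1)\subseteq A_0$. For small $\eta>0$, the interval
$I(x,y)$ is therefore covered by a segment in $A_0$, together with $(0,\eta]$ if
$a=0$ and $[1-\eta,1)$ if $b=1$. Each of the last two intervals, when needed,
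lies in $A_0$ and has $\mu_t$-measure at most $\eta\,\kappa(\phi_t,A_0)$. Thus
$\limsup_t\mu_t(I(x,y))/m_t\leq2C\eta$, and $\eta$ is arbitrary.
\end{proof}

To prove necessity we shall have to construct baselines. Let $\D$ be the space
of functions $f=f_1-f_2$, where $f_1,f_2\in L^q(0,1)$ are continuous and
nondecreasing. Let $\|f\|$ be the infimum of $\|f_1\|_q+\|f_2\|_q$ over all such
representations. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:bumps}
Let $A\subseteq(0,1)$ be nonempty and open.
\begin{enumerate}
\item If $f_j\in\D$ and $\sum_j\|f_j\|<\infty$, then $\sum_jf_j$ converges
locally uniformly to a member of $\D$.
\item For every segment $I=[a,b]\subseteq A$ there is $\tau_I\in\D$, with
$0\leq\tau_I\leq1$, that equals $1$ on $I$, vanishes outside a segment in $A$,
and satisfies $\|\tau_I\|\leq8\{b(1-a)\}^{1/q}$.
\item If the segments $I_1,I_2,\ldots$ have union $A$ and $0<c_j\leq2^{-j}$,
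then $\sum_jc_j\tau_{I_j}$ belongs to $\D$, is positive on $A$ and vanishes
elsewhere.
\end{enumerate}
\end{lemma}

By part (3), any two disjoint nonempty open subsets of $(0,1)$ form the crossing
pattern of some admissible pair.

\section{Departure-based asymptotic stochastic ordering of order statistics}\label{sec:os}

In this section $X_n=X_{k_n:n}$ and $Y_n=Y_{k_n:n}$ are the $k_n$th order
statistics of samples of size $n\geq2$ from $F_X$ and $F_Y$. The distortion
$\phi_n$ is the beta cdf with parameters $k_n$ and $n-k_n+1$. Put
$\theta_n=(k_n-1)/(n-1)$ and
\[
D(\theta\|u)=\theta\log\frac\theta u+(1-\theta)\log\frac{1-\theta}{1-u}.
\]
With the usual conventions, $D:[0,1]^2\to[0,\infty]$ is lower semicontinuous,
and is continuous in $u$. It decreases strictly to $0$ as $u$ approaches
$\theta$ from either side. We shall use the standard bounds
\begin{equation}\label{eq:pinsker}
2(u-\theta)^2\leq D(\theta\|u)\leq\frac{(u-\theta)^2}{u(1-u)}.
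\end{equation}
The beta density can be written as
\begin{equation}\label{eq:beta}
\phi_n'(u)=c_n\exp\{-(n-1)D(\theta_n\|u)\},\qquad1\leq c_n\leq n.
\end{equation}
Indeed, $c_n$ is the supremum of a density on $(0,1)$, and it is also $n$ times
a binomial probability.

Theorem 3.9 of \cite{GN} bounds $\varepsilon_n$ from above by a geometric
sequence when $k_n=n\gamma+O(1)$ and the baselines are correctly ordered on both
sides of $\gamma$. Laplace's method gives the exact exponent without these
restrictions.

\begin{theorem}\label{thm:rate}
Let $(F_X,F_Y)$ be admissible and let $k_n/n\to\gamma\in[0,1]$. Put
$h_j=\inf_{u\in A_j}D(\gamma\|u)$ for $j=0,1$. Then $n^{-1}\log P_n\to-h_0$ and
$n^{-1}\log N_n\to-h_1$. Consequently
\[
\lim_{n\to\infty}\frac1n\log\frac{\varepsilon_n}{1-\varepsilon_n}=h_1-h_0 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:beta},
\[
P_n\leq n\exp\Big\{-(n-1)\min_{u\in\overline{A_0}}D(\theta_n\|u)\Big\}
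\int_0^1\Delta_+^q\,du .
\]
By compactness and lower semicontinuity, the lower limit of the minimum is at
least $\min_{\overline{A_0}}D(\gamma\|\cdot)=h_0$. On the other hand, on a
segment $I\subseteq A_0$ the functions $D(\theta_n\|\cdot)$ converge uniformly
to $D(\gamma\|\cdot)$, and $\int_I\Delta_+^q\,du>0$. So
$\liminf n^{-1}\log P_n\geq-\max_ID(\gamma\|\cdot)$, and a suitable choice of
$I$ brings this arbitrarily close to $-h_0$. The argument for $N_n$ is the same,
and \eqref{eq:PN} gives the last assertion.
\end{proof}

For instance, take $\gamma=1/2$, $A_0=(0,0.2)$ and $A_1=(0.2,0.3)\cup(0.5,1)$.
Then $\varepsilon_n^{1/n}\to0.8$, whereas the base of the bound in \cite{GN} is
at least $\sqrt{16/21}>0.87$.

\begin{corollary}\label{cor:allranks}
Let $(F_X,F_Y)$ be admissible, and suppose that $\Delta$ does not vanish
identically on any neighbourhood of $\gamma\in[0,1]$. Then $X_n\dast Y_n$ for
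every sequence of ranks with $k_n/n\to\gamma$ if and only if
$\gamma\notin\overline{A_0}$.
\end{corollary}

\begin{proof}
If $\gamma\notin\overline{A_0}$, then $\gamma\in\overline{A_1}$ and
$h_1=0<h_0$. Otherwise choose $u_j\in A_0$ with $u_j\to\gamma$. For the ranks
$\lceil nu_j\rceil$, Theorem \ref{thm:rate} gives $\varepsilon_n\geq1/2$ for all
$n\geq n_j$, where we may take the $n_j$ strictly increasing. Put
$k_n=\lceil nu_j\rceil$ for $n_j\leq n<n_{j+1}$. Then $k_n/n\to\gamma$ and
$\varepsilon_n\geq1/2$ for $n\geq n_1$.
\end{proof}

If $\gamma$ lies in the closures of both $A_0$ and $A_1$, the two exponents tie
and the size of $\Delta$ matters. This case is excluded in \cite{GN}. For $s>0$
define
\[
V_0(s)=\int_{|u-\gamma|\leq s}\Delta_+^q\,du,\qquad
V(s)=\int_{|u-\gamma|\leq s}|\Delta|^q\,du ,
\]
where $u$ ranges over $(0,1)$. The doubling hypothesis below is the one familiar
from Tauberian theorems for Laplace transforms (see de Haan and Stadtm\"uller
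\cite{HS}).

\begin{theorem}\label{thm:crossing}
Let $(F_X,F_Y)$ be admissible and let $0<\gamma<1$.
\begin{enumerate}
\item Suppose that $k_n=n\gamma+O(\sqrt n)$, and that $V(2s)\leq CV(s)$ for some
$C$ and all $s>0$. Then $X_n\dast Y_n$ if and only if $V_0(s)/V(s)\to0$ as
$s\downarrow0$.
\item Suppose that $k_n=n\gamma+o(\sqrt n)$, that $\Delta(\gamma)=0$, and that
$\Delta'(\gamma)$ exists and is nonzero. Then $\varepsilon_n\to1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s_n=n^{-1/2}$. In both parts $\theta_n-\gamma=O(s_n)$. By
\eqref{eq:pinsker}, \eqref{eq:beta} and the inequality
$2(u-\theta_n)^2\geq(u-\gamma)^2-2(\theta_n-\gamma)^2$, there is a constant
$B$ such that, for large $n$,
\begin{equation}\label{eq:kernel}
B^{-1}1_{\{|u-\gamma|\leq s_n\}}\leq\phi_n'(u)/c_n\leq Be^{-n(u-\gamma)^2/2}.
\end{equation}

(1) Splitting according to the integer part of $|u-\gamma|/s_n$, we obtain
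\begin{equation}\label{eq:shells}
B^{-1}V_0(s_n)\leq P_n/c_n\leq B\sum_{j\geq1}e^{-(j-1)^2/2}\,V_0(js_n).
\end{equation}
The same bounds hold for $P_n+N_n$, with $V$ in place of $V_0$. Doubling gives
$V>0$ and $V(js)\leq Cj^{\log_2C}V(s)$. Hence $(P_n+N_n)/\{c_nV(s_n)\}$ stays
between two positive constants. If $V_0=o(V)$, divide \eqref{eq:shells} by
$V(s_n)$ and apply dominated convergence to the series; this gives
$\varepsilon_n\to0$. Conversely, if $\varepsilon_n\to0$, the first inequality in
\eqref{eq:shells} gives $V_0(s_n)/V(s_n)\to0$. For $s_{n+1}<s\leq s_n$ we have
$V_0(s)/V(s)\leq CV_0(s_n)/V(s_n)$, which completes the proof of (1).

(2) Choose $\eta>0$ such that $|\Delta(u)|\leq(1+|\Delta'(\gamma)|)|u-\gamma|$
for $|u-\gamma|\leq\eta$. By \eqref{eq:kernel}, the remaining values of $u$
contribute $O(e^{-n\eta^2/2})$ to $P_n/c_n$. Substitute $u=\gamma+xs_n$. For
fixed $x$, Taylor's formula gives
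$(n-1)D(\theta_n\|u)\to x^2/\{2\gamma(1-\gamma)\}$. Dominated convergence,
justified by \eqref{eq:kernel}, shows that
\[
\frac{P_n}{c_ns_n^{q+1}}\to\int_{-\infty}^\infty(\Delta'(\gamma)x)_+^q\,
e^{-x^2/\{2\gamma(1-\gamma)\}}\,dx>0 .
\]
Likewise $N_n/(c_ns_n^{q+1})$ tends to the integral with the negative part in
place of the positive part. By symmetry the two integrals are equal.
\end{proof}

\begin{remark}
For the standard normal and the $t_4$ distributions, $\Delta(1/2)=0$ and
$\Delta'(1/2)=\sqrt{2\pi}-8/3\neq0$. So the fluctuating values in the column
$\gamma=0.5$ of Table 1 in \cite{GN} belong to a sequence that converges to
$1/2$.
\end{remark}

\section{Stable asymptotic stochastic order of distorted processes}\label{sec:general}

Let $\{\phi_t:t\in T\}$ now be any family of distortion functions, and let
$r_t\in(0,1]$ be any function of $t$. For a crossing pattern $(A_0,A_1)$,
consider the following conditions, where $0/0$ is read as $0$.
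\begin{enumerate}
\item[(D1)] For every segment $I\subseteq A_0$ and every sequence
$t_n\to\infty$ in $T$, there is a segment $J\subseteq A_1$ such that
\[
\liminf_{n\to\infty}\frac{\mu_{t_n}(I)}{r_{t_n}\,\mu_{t_n}(J)}=0 .
\]
\item[(D2)] There are a compact set $K\subseteq A_1$ and a constant $C<\infty$
such that $\kappa(\phi_t,A_0)\leq Cr_t\,\mu_t(K)$ for all large $t$.
\end{enumerate}
The first condition makes each fixed interval of wrong ordering negligible. The
second controls these intervals uniformly, with the weight that a moment
assumption requires near $0$ and $1$. Neither involves the total mass
$\mu_t(A_0)$.

\begin{theorem}\label{thm:main}
Let $(F_X,F_Y)$ be an admissible pair with crossing pattern $(A_0,A_1)$. The
following statements are equivalent.
\begin{enumerate}
\item[(i)] Conditions \textnormal{(D1)} and \textnormal{(D2)} hold.
\item[(ii)] For every admissible pair $(G_X,G_Y)$ with pattern $(A_0,A_1)$,
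\begin{equation}\label{eq:conclusion}
\varepsilon_{\W_q}(\phi_t(G_X),\phi_t(G_Y))=o(r_t)\quad\text{as }t\to\infty .
\end{equation}
\item[(iii)] There is $\eta>0$ such that \eqref{eq:conclusion} holds for every
admissible pair of continuous, strictly increasing cdfs with pattern $(A_0,A_1)$
and $\W_q(F_X,G_X)+\W_q(F_Y,G_Y)<\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii).

Assume (i). Since (D1) and (D2) depend only on the pattern, it suffices to prove
\eqref{eq:conclusion} for $(F_X,F_Y)$. The function $\Delta_-$ is bounded away
from $0$ on $K$. So (D2) gives $\kappa(\phi_t,A_0)\leq C'r_tN_t$ and
$\kappa(\phi_t,A_0)<\infty$ for large $t$. For such $t$, Theorem \ref{thm:ineq}
shows that $P_t<\infty$, and that $P_t=0$ if $N_t=0$. Thus $\varepsilon_t=0$
whenever $N_t\in\{0,\infty\}$, and we may restrict $T$ to those $t$ with
$0<N_t<\infty$.

Let $I\subseteq A_0$ be a segment. If $\mu_t(I)$ were not $o(r_tN_t)$, there
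would be $c>0$ and $t_n\to\infty$ such that, for every segment
$J\subseteq A_1$,
\[
\mu_{t_n}(I)>c\,r_{t_n}N_{t_n}\geq
c\,\big(\min_J|\Delta|^q\big)\,r_{t_n}\,\mu_{t_n}(J).
\]
This contradicts (D1). Lemma \ref{lem:dct}, with $m_t=r_tN_t$, now gives
$\varepsilon_t\leq P_t/N_t=o(r_t)$. Hence (ii) holds.

Finally, assume that (i) fails. We show in three steps that (iii) fails. The
first is a gliding hump construction, of the kind used to prove the uniform
boundedness principle.

\smallskip\noindent\textbf{Step 1.}
We find $t_n\to\infty$, numbers $p_n>0$ and a nonnegative $f\in\D$ with
$\{f>0\}=A_0$ such that
\begin{equation}\label{eq:step1}
\int f^q\,d\mu_{t_n}\geq p_n,\qquad
\sup_n\frac{r_{t_n}\,\mu_{t_n}(J)}{p_n}<\infty
\quad\text{for every segment }J\subseteq A_1 .
\end{equation}
It suffices to arrange $\{f>0\}\subseteq A_0$, because we can then add a
function from Lemma \ref{lem:bumps}(3).

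Suppose that (D1) fails for the segment $I$ and the sequence $t_n$. Then
$\mu_{t_n}(I)>0$ for large $n$. After dropping finitely many terms, we take
$p_n=\mu_{t_n}(I)$ and $f=\tau_I$.

Suppose instead that (D2) fails. The sets
$K_n=\{u:\operatorname{dist}(u,\mathbb R\setminus A_1)\geq1/n\}$ are compact
subsets of $A_1$. So there are $t_n\geq n$ and segments
$I_n=[a_n,b_n]\subseteq A_0$ such that
\[
p_n:=2^{-nq}\,\frac{\mu_{t_n}(I_n)}{b_n(1-a_n)}>r_{t_n}\,\mu_{t_n}(K_n).
\]
By Lemma \ref{lem:bumps}, the function
$f=\sum_n2^{-n}\{b_n(1-a_n)\}^{-1/q}\,\tau_{I_n}$ belongs to $\D$. Its $n$th
term alone gives the first part of \eqref{eq:step1}. The second part holds
because every segment in $A_1$ lies in $K_n$ for large $n$.

\smallskip\noindent\textbf{Step 2.}
Choose segments $J_1,J_2,\ldots$ with union $A_1$. By \eqref{eq:step1}, the
numbers $M_j=\sup_nr_{t_n}p_n^{-1}\int\tau_{J_j}^q\,d\mu_{t_n}$ are finite. Put
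\[
g=\sum_j2^{-j}(1+M_j)^{-1/q}\,\tau_{J_j}.
\]
Then $g\in\D$ is nonnegative, $\{g>0\}=A_1$, and Minkowski's inequality gives
\begin{equation}\label{eq:step2}
r_{t_n}\int g^q\,d\mu_{t_n}\leq p_n\quad\text{for every }n .
\end{equation}

\smallskip\noindent\textbf{Step 3.}
We first modify the baselines so that $\Delta_-$ has compact support in $A_1$.
For $m\in\mathbb N$, define continuous nondecreasing functions on $(0,1)$ by
\begin{gather*}
x_m=F_X^{-1}+\Phi^{-1}/m,\qquad y_m=F_Y^{-1}+\Phi^{-1}/m,\\
\chi_m(u)=\min\{y_m(u)-1/m,\ m,\ x_m(u)+(mu-1)_+\},\\
z_m=\min\{y_m,\max\{x_m,\chi_m\}\}.
\end{gather*}
Outside $A_1$ we have $z_m=y_m$, and on $A_1$ we have $x_m\leq z_m\leq y_m$. If
$x_m(u)<z_m(u)$, then $x_m(u)<\chi_m(u)$, so that $u$ belongs to
\[
L_m=\{u\in(0,1):\Delta(u)\leq-1/m,\ x_m(u)\leq m,\ u\geq1/m\}.
\]
Since $x_m(u)\to\infty$ as $u\to1$, this is a compact subset of $A_1$. As
$m\to\infty$, we have $x_m\to F_X^{-1}$ and $z_m\to F_Y^{-1}$ pointwise. The
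convergence also holds in $L^q$, since both sequences are dominated by
$|F_X^{-1}|+|F_Y^{-1}|+|\Phi^{-1}|$.

Write $f=f_1-f_2$ and $g=g_1-g_2$ as in the definition of $\D$, and set
\[
G_X^{-1}=x_m+(f_1+g_2+\Phi^{-1})/m,\qquad
G_Y^{-1}=z_m+(f_2+g_1+\Phi^{-1})/m .
\]
These are increasing homeomorphisms of $(0,1)$ onto $\mathbb R$ that lie in
$L^q$. Hence $G_X$ and $G_Y$ are continuous, strictly increasing cdfs with
finite $q$th absolute moments. Given $\eta>0$, fix $m$ so large that
$\W_q(F_X,G_X)+\W_q(F_Y,G_Y)<\eta$. The new quantile difference is
\[
\widetilde\Delta=x_m-z_m+(f-g)/m .
\]
It is at least $f/m$ on $A_0$, at most $-g/m$ on $A_1$, and zero elsewhere. So
the pattern is still $(A_0,A_1)$. Moreover
$\widetilde\Delta_-\leq C_1 1_{L_m}+g$ for a constant $C_1$, and $L_m$ is covered
by finitely many segments in $A_1$. By \eqref{eq:step1} and \eqref{eq:step2},
there is a constant $C_2$ such that, for all $n$,
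\[
\int\widetilde\Delta_+^q\,d\mu_{t_n}\geq m^{-q}p_n,\qquad
\int\widetilde\Delta_-^q\,d\mu_{t_n}\leq C_2\,p_n/r_{t_n}.
\]
As $r_{t_n}\leq1$, it follows from \eqref{eq:PN} that
\[
\varepsilon_{\W_q}(\phi_{t_n}(G_X),\phi_{t_n}(G_Y))
\geq\frac{r_{t_n}}{1+C_2m^q}.
\]
Thus (iii) fails for every $\eta>0$.
\end{proof}

\begin{definition}
We call the order $X_t\dast Y_t$ \emph{stable} if the equivalent statements of
Theorem \ref{thm:main} hold with $r_t\equiv1$.
\end{definition}

From here on we take $r_t\equiv1$. The criterion is especially simple when the
distortions have a limit that gives mass to $A_1$.

\begin{corollary}\label{cor:weak}
Let $(F_X,F_Y)$ be admissible. Suppose that $\mu_t$ converges weakly on $[0,1]$
to a measure $\mu$ with $\mu(A_1)>0$. Then the order is stable if and only if
$\mu(A_0)=0$ and $\kappa(\phi_t,A_0)=O(1)$.
\end{corollary}

\begin{proof}
Some segment $J\subseteq A_1$ has an interior of positive $\mu$-measure, and
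then $\liminf_t\mu_t(J)>0$. Since all $\mu_t$-masses are at most $1$, (D2)
reduces to $\kappa(\phi_t,A_0)=O(1)$, and (D1) reduces to $\mu_t(I)\to0$ for
every segment $I\subseteq A_0$. By the portmanteau theorem, the latter is
equivalent to $\mu(A_0)=0$.
\end{proof}

We next compare Theorem \ref{thm:main} with Theorem 4.2 of \cite{GN}. Given
$0\leq\gamma_1<\cdots<\gamma_p\leq1$ and $\delta_1,\ldots,\delta_p>0$, the
hypotheses of that theorem can be stated as follows.
\begin{enumerate}
\item[(C1--2)] For large $t$, $\phi_t$ is strictly increasing and is
continuously differentiable on $(0,1)$. The values $\phi_t'(0)$ and $\phi_t'(1)$
are defined as limits.
\item[(C3)] We have $\phi_t'(a)/\phi_t'(b)\to0$ for $a,b\in(0,1)$ with
$\gamma_i-\delta_i\leq a<b<\gamma_i$ or $\gamma_i<b<a\leq\gamma_i+\delta_i$.
\item[(C4)] For each $\epsilon>0$ and all large $t$, $\phi_t'$ is convex on each
component of $\{u\in[0,1]:\min_i|u-\gamma_i|\geq\epsilon\}$.
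\item[(A1)] If $A_0\cup A_1$ meets $(0,\gamma_i)$, then some
$v\in A_1\cap(\gamma_i-\delta_i,\gamma_i)$ satisfies
$A_0\cap[v,\gamma_i)=\emptyset$.
\item[(A2)] If $A_0\cup A_1$ meets $(\gamma_i,1)$, then some
$v\in A_1\cap(\gamma_i,\gamma_i+\delta_i)$ satisfies
$A_0\cap(\gamma_i,v]=\emptyset$.
\end{enumerate}
These conditions do not prevent mass from collecting at an end point that is not
among the $\gamma_i$.

\begin{example}\label{ex:counter}
Let $\phi_n(u)=\{u^n+1-(1-u)^n\}/2$, $p=1$, $\gamma_1=1$ and $\delta_1=1/4$. The
derivative $\phi_n'(u)=n\{u^{n-1}+(1-u)^{n-1}\}/2$ is positive and convex on
$[0,1]$, and $\phi_n'(a)/\phi_n'(b)\leq2(a/b)^{n-1}$ for $3/4\leq a<b<1$. Let
$X$ and $Y$ be centred normal variables with variances $1$ and $4$. Then
$\Delta=-\Phi^{-1}$, $A_0=(0,1/2)$ and $A_1=(1/2,1)$. All the above conditions
hold, yet $\varepsilon_n=1/2$ for every $n$ by symmetry.
\end{example}

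The gap is closed by the following condition, which is satisfied in the
applications treated in \cite{GN}.
\begin{enumerate}
\item[(C5)] If $\gamma_1>0$, then $\phi_t'(0)=O(\phi_t'(u))$ for each
$u\in(\gamma_1-\delta_1,\gamma_1)\cap(0,1)$. If $\gamma_p<1$, then
$\phi_t'(1)=O(\phi_t'(u))$ for each
$u\in(\gamma_p,\gamma_p+\delta_p)\cap(0,1)$.
\end{enumerate}

\begin{corollary}\label{cor:GN}
If $(F_X,F_Y)$ is admissible and \textnormal{(C1)--(C5)}, \textnormal{(A1)} and
\textnormal{(A2)} hold, then the order is stable.
\end{corollary}

\begin{proof}
Put $\gamma_0=0$ and $\gamma_{p+1}=1$. As $A_0$ is open, (A1) shows that it
contains no $\gamma_i$. Fix a gap $G=(\gamma_i,\gamma_{i+1})$ that meets $A_0$.

If $i<p$, then (A1) provides $c<v<w$ with
$[c,w]\subseteq A_1\cap G\cap(\gamma_{i+1}-\delta_{i+1},\gamma_{i+1})$ and with
$A_0\cap G$ lying to the left of $c$. By (C3), $\phi_t'(c)=o(\phi_t'(v))$. By
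convexity, $\phi_t'\geq\phi_t'(v)$ on $[v,w]$ for large $t$. Hence
$\phi_t'(c)=o(\mu_t([v,w]))$. If $i>0$, then (A2) similarly provides a point
$d\in G$ to the left of $A_0\cap G$ and a segment $J\subseteq A_1$ with
$\phi_t'(d)=o(\mu_t(J))$. If $i=0$ we take $d=0$, and (C5) gives
$\phi_t'(d)=O(\phi_t'(c))$. If $i=p$ we take $c=1$, and (C5) gives
$\phi_t'(c)=O(\phi_t'(d))$. In every case (C4) shows that
$\phi_t'\leq\max\{\phi_t'(d),\phi_t'(c)\}$ on $[d,c]\supseteq A_0\cap G$ for
large $t$.

Let $K$ be the union of the finitely many segments in $A_1$ chosen above. Then
\[
\kappa(\phi_t,A_0)\leq\sup_{A_0}\phi_t'=o(\mu_t(K)).
\]
This gives (D2). It also gives (D1), because along any sequence $t_n$ one of
these segments has the largest mass infinitely often.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection*{Mixtures of order statistics}

Let $0\leq\gamma_1<\cdots<\gamma_p\leq1$, and let the weights $\alpha_i>0$ have
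sum $1$. Let $X_n$ be the mixture, with these weights, of the order statistics
of ranks $k_{i,n}=n\gamma_i+O(1)$ in a sample of size $n$ from $F_X$. Define
$Y_n$ in the same way from $F_Y$. This is the setting of \cite[Section 5]{GN},
and $\phi_n$ is the corresponding mixture of beta cdfs. Put
\[
H(u)=\min_iD(\gamma_i\|u),\qquad H_j=\inf_{A_j}H\quad(j=0,1).
\]
The next lemma, proved in the appendix, evaluates the bound required by
Corollary \ref{cor:weak}.

\begin{lemma}\label{lem:beta}
Let $\psi_n$ be the beta cdf with parameters $k_n$ and $n-k_n+1$, where
$k_n=n\gamma+O(1)$, and let $A\subseteq(0,1)$ be nonempty and open. If
$0<\gamma<1$, then $\kappa(\psi_n,A)=O(1)$. If $\gamma=0$, then
$\kappa(\psi_n,A)=O(1)$ if and only if
\begin{equation}\label{eq:left}
\sup_{[a,b]\subseteq A}\frac{b-a}{b^2}<\infty .
\end{equation}
If $\gamma=1$, then $\kappa(\psi_n,A)=O(1)$ if and only if
\begin{equation}\label{eq:right}
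\sup_{[a,b]\subseteq A}\frac{b-a}{(1-a)^2}<\infty .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:mixture}
Let $(F_X,F_Y)$ be admissible.
\begin{enumerate}
\item We have $n^{-1}\log\{\varepsilon_n/(1-\varepsilon_n)\}\to H_1-H_0$.
\item If no $\gamma_i$ lies in $A_1$, the order is stable if and only if
$H_1<H_0$.
\item If some $\gamma_i$ lies in $A_1$, the order is stable if and only if no
$\gamma_i$ lies in $A_0$, the set $A_0$ satisfies \eqref{eq:left} in case
$\gamma_1=0$, and it satisfies \eqref{eq:right} in case $\gamma_p=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Both $P_n$ and $N_n$ are linear in $\mu_n$. Apply Theorem \ref{thm:rate} to
each of the $p$ components.

(2) If $H_1<H_0$, part (1) gives the order for every admissible pair with the
given pattern. Suppose that $H_1\geq H_0$, and let $K\subseteq A_1$ be nonempty
and compact. We claim that $\min_KH>H_1$. Otherwise some $u\in K$ is a local
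minimum point of $H$. It is then a local minimum point of $D(\gamma_i\|\cdot)$
for an index $i$ with $H(u)=D(\gamma_i\|u)$, and so $\gamma_i=u\in A_1$, a
contradiction. Consequently there is a segment $I\subseteq A_0$ with
$\max_IH<\min_KH$. By \eqref{eq:beta}, $n^{-1}\log\phi_n'\to-H$ uniformly on
compact subsets of $(0,1)$. Hence $\mu_n(K)/\mu_n(I)\to0$, and (D2) fails.

(3) The measures $\mu_n$ converge weakly to the measure with mass $\alpha_i$ at
each $\gamma_i$. Also, $\kappa(\phi_n,A_0)$ is $O(1)$ if and only if the same is
true for each beta component. Now apply Corollary \ref{cor:weak} and Lemma
\ref{lem:beta}.
\end{proof}

\begin{remark}
The set $A_0=\bigcup_{j\geq2}(1/(2j+1),1/(2j))$ satisfies \eqref{eq:left},
although it has one-sided density $1/2$ at $0$. For this set and $1/2\in A_1$,
the order in Proposition \ref{prop:intro} is stable, while (A2) fails. For
$A_0=(0,1/4)$ it is not stable.
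\end{remark}

\subsection*{Record values}

Fix $k\in\mathbb N$ and put $\ell(u)=-\log(1-u)$, with $\ell(1)=\infty$. For a
continuous parent cdf $F$, the $n$th upper $k$th record value has the cdf
$\phi_n(F)$, where
\begin{equation}\label{eq:record}
\phi_n'(u)=e_n\,\ell(u)^{n-1}(1-u)^{k-1},\qquad e_n=\frac{k^n}{(n-1)!}
\end{equation}
(see Dziubdziela and Kopoci\'nski \cite{DK}). Let $X_n$ and $Y_n$ be these
record values for the parents $F_X$ and $F_Y$.

\begin{theorem}\label{thm:record}
Let $(F_X,F_Y)$ be an admissible pair of continuous cdfs, and put $u_j=\sup A_j$
for $j=0,1$. The order $X_n\dast Y_n$ is stable if and only if $u_0<u_1$. In
that case $\varepsilon_n^{1/n}\to\ell(u_0)/\ell(u_1)$.
\end{theorem}

\begin{proof}
Suppose that $u_0<u_1$. By \eqref{eq:record}, $(P_n/e_n)^{1/(n-1)}$ is the
$L^{n-1}$ norm of $\ell$ for the finite measure $\Delta_+^q(u)(1-u)^{k-1}\,du$.
It therefore tends to the essential supremum $\ell(u_0)<\infty$. Likewise
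$(N_n/e_n)^{1/(n-1)}\to\ell(u_1)$, where infinite values are allowed. This gives
the stated limit, which is less than $1$, for every admissible pair with the
given pattern.

If $u_0\geq u_1$, then every compact $K\subseteq A_1$ lies strictly to the left
of some segment $I\subseteq A_0$. By \eqref{eq:record},
$\mu_n(K)/\mu_n(I)\to0$, and (D2) fails.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:bumps}]
(1) If $h$ is nondecreasing, then $|h|\geq|h(u)|$ on one of the intervals
$(0,u)$ and $(u,1)$. Hence $|h(u)|\leq\|h\|_q\min\{u,1-u\}^{-1/q}$. Represent
each $f_j$ as a difference of two continuous nondecreasing functions whose $L^q$
norms have sum at most $\|f_j\|+2^{-j}$. The two resulting series converge
locally uniformly and in $L^q$, and their sums are continuous and nondecreasing.

(2) Choose $0<\eta<\min\{a,1-b\}$ with $[a-\eta,b+\eta]\subseteq A$. Let $h_1$
rise linearly from $0$ to $1$ on $[a-\eta,a]$, let $h_2$ do so on $[b,b+\eta]$,
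and let both be constant on either side of these intervals. Put
$\tau_I=h_1-h_2=(h_1-1)-(h_2-1)$. We have $\|h_i\|_q^q\leq1-a+\eta\leq2(1-a)$
and $\|h_i-1\|_q^q\leq b+\eta\leq2b$. Since $\max\{b,1-a\}\geq1/2$,
\[
\|\tau_I\|\leq2\,(2\min\{b,1-a\})^{1/q}\leq2\,\{4b(1-a)\}^{1/q}
\leq8\,\{b(1-a)\}^{1/q}.
\]

(3) This follows from (1) and (2), as $\|\tau_{I_j}\|\leq8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:beta}]
Let $0<\eta\leq1/4$. Segments $[a,b]$ with $b>\eta$ and $a<1-\eta$ contribute at
most $\eta^{-2}$ to the supremum defining $\kappa(\psi_n,A)$. Every other
segment lies in $(0,\eta]$ or in $[1-\eta,1)$. If $\gamma$ is at a positive
distance from one of these two intervals, then $\psi_n'\to0$ uniformly on it, by
\eqref{eq:pinsker} and \eqref{eq:beta}. The segments in that interval then
contribute $o(1)$. Taking $\eta$ small settles the case $0<\gamma<1$.

Let $\gamma=0$, so that $k_n\leq k$ for some integer $k$. Recall that
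\[
\psi_n'(u)=n\binom{n-1}{k_n-1}u^{k_n-1}(1-u)^{n-k_n}.
\]
For $n\geq2k$, the binomial coefficient lies between $(n/2)^{k_n-1}/k!$ and
$n^{k_n-1}$. Also $(1-u)^{n-k_n}$ is at most $e^{-nu/2}$, and is at least $1/4$
when $u\leq1/n$. So there are positive constants $c$ and $C$ such that
\[
\psi_n'(u)\leq C/u\quad\text{on }(0,1),\qquad
\psi_n'(u)\geq cn\quad\text{on }[1/(4n),1/n].
\]

Suppose that the supremum in \eqref{eq:left} is $L<\infty$, and take
$\eta=\min\{1/4,1/(2L)\}$. A segment $[a,b]\subseteq A\cap(0,\eta]$ has
$a\geq b/2$. Therefore
\[
\psi_n(b)-\psi_n(a)\leq2C(b-a)/b\leq2CLb\leq4CL\,b(1-a).
\]
Together with the first paragraph, this proves that $\kappa(\psi_n,A)=O(1)$.

Conversely, suppose that $\kappa(\psi_n,A)\leq L'$ for all $n\geq n_0$, where
$n_0\geq2k$. Let $[a,b]\subseteq A$ be a segment with $b\leq1/n_0$, and let $n$
be the integer part of $1/b$. Then $n\geq n_0$ and $1/(2n)\leq b\leq1/n$, so
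\[
L'b\geq\psi_n(b)-\psi_n(a)\geq cn\min\{b-a,b/2\}\geq\frac{c\,(b-a)}{4b}.
\]
Thus $(b-a)/b^2\leq4L'/c$. For $b>1/n_0$ this ratio is at most $n_0$, and
\eqref{eq:left} follows.

The case $\gamma=1$ is obtained by the reflection $u\mapsto1-u$, which leaves
the weight $b(1-a)$ unchanged.
\end{proof}

\end{document}
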